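# Permutation limit theorems for a regularized simultaneous test of mean vectors and covariance matrices with arbitrary high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-sample likelihood ratio test (LRT) for equal mean vectors and covariance matrices when the pooled data are fixed and only the group labels are random. The group sizes are comparable, and each group is shrunk towards the pooled sample by a fixed positive amount. For every data set and every dimension, the standardized statistic is within $C/\sigma$ of the normal law in Kolmogorov distance, where $\sigma^2>0$ is its permutation variance. This rate is optimal. When $\sigma$ stays of order one and the influence of each observation vanishes, the limits are quadratic polynomials in normal variables, and we determine exactly when they are normal. The results extend to the LRT without shrinkage if all splits of the data are well conditioned, and can fail otherwise.

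## 1 Introduction

When the dimension is comparable to the sample size, classical multivariate tests need new critical values. Random matrix theory supplies them, but it starts from a model for the dependence among the coordinates. Such a model is hard to check, so it matters what can be said without one.

Consider two $p$-dimensional samples of sizes $N_1$ and $N_2$, put $N=N_1+N_2$, and suppose we wish to test
$$
H_0:\ \mu_1=\mu_2\ \text{ and }\ \Sigma_1=\Sigma_2 .
$$
Wilks' likelihood ratio $\Lambda$ [1, Section 10.3] satisfies
$$
\frac2N\log\Lambda=\frac{N_1}{N}\log|\widehat\Sigma_1|+\frac{N_2}{N}\log|\widehat\Sigma_2|-\log|\widehat\Sigma| ,
$$
where $\widehat\Sigma_t$ and $\widehat\Sigma$ are the empirical covariance matrices of group $t$ and of the pooled sample.

Jiang and Yang [14] proved a high-dimensional central limit theorem for this statistic under normality. For the covariance hypothesis, Zhang, Hu and Bai [19] used the Beta matrix theory of [2] to allow $p>N_t$, by deleting the eigenvalues that the ranks force to be 0 or 1. Niu, Li, Luo and Bai [17] extended this to the simultaneous hypothesis. All these results require observations of the form $\Sigma^{1/2}z+\mu$, where $z$ has independent coordinates.

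If the pooled observations are exchangeable, or the groups were formed by complete randomization, one can instead condition on the pooled data. The resulting permutation law is well understood for linear statistics [5, 12] and for statistics dominated by their linear Hoeffding term [3]. For the LRT, however, that term is identically zero when $N_1=N_2$. The problem is one about a random principal submatrix of a fixed projection. Chatterjee and Ledoux [7] proved concentration of the spectral distribution of such submatrices, and Kunisky [15] identified its limit for incoherent projections with nearly constant diagonal. A test needs the fluctuations, which these results do not describe.

We treat the fluctuations for arbitrary data, assuming comparable group sizes and a fixed positive shrinkage towards the pooled sample. A large permutation variance alone forces normality, at the optimal rate. This parallels the theorem of Costin and Lebowitz [9] for determinantal counting statistics. When the variance is bounded and no observation is influential, all Hoeffding terms of order three or more merge into one independent normal variable. Influential observations can be handled by conditioning on an arbitrarily slowly growing number of labels. Without shrinkage, the same results hold if every split is well conditioned.

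Our normal approximation follows Chatterjee's second-order Poincaré method [6], with the monotonicity argument of Shao and Zhang [18]. Such methods need a lower bound for the variance that matches the Poincaré upper bound. Proving one for every data set is the main step here. It combines the constant sign of the second differences of a log-determinant with an entropy argument of Falik and Samorodnitsky [10].

Section 2 states the results, Section 3 gives three examples, and Section 4 discusses what remains open. The proofs are in Appendix A.

## 2 Main Results

Fix $x_1,\dots,x_N\in\mathbb R^p$. A *split* is a vector $\xi\in\{0,1\}^N$ with $\sum_i\xi_i=N_1$, where $\xi_i=1$ assigns $x_i$ to group 1. The symbols $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ refer to a uniformly random split. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\Phi$ for the standard normal distribution function, and
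$$
c_t=\frac{N_t}{N},\qquad \varepsilon_i=\frac{\xi_i-c_1}{\sqrt{c_1c_2}},\qquad \Pi=I-\frac1N\mathbf 1\mathbf 1' .
$$

Let $Y$ have rows $y_i'=(1,x_i')$ and rank $d$. Let the columns of $U$ be an orthonormal basis of the column space of $Y$, and let $u_i'$ be the rows of $U$. Define the Beta matrices
$$
B_1=\sum_i\xi_iu_iu_i',\qquad B_2=I_d-B_1 ,
$$
and, for $0\le\theta<1$, the affine invariant statistic
$$
L=\sum_{t=1}^2c_t\log\det\Big(\theta I_d+\frac{1-\theta}{c_t}B_t\Big),\qquad \sigma^2=\operatorname{Var}L .
$$

If $\theta=0$ and $d=p+1\le\min(N_1,N_2)$, then $L=(2/N)\log\Lambda$. If $\theta=0$ and $d>N_t$, we follow the device of [17, 19] and keep only the $N_t$ largest eigenvalues in the $t$-th determinant. Taking $\theta>0$ amounts to mixing the empirical law of each group with the pooled one, which receives weight $\theta$. Then $L$ is always finite and $L\le0$, with equality exactly when the two empirical means and covariance matrices agree.

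We use two assumptions, with a fixed $\kappa>0$.

- **Assumption A:** $\kappa\le c_1\le1-\kappa$.
- **Assumption B:** Either (i) $\theta\ge\kappa$, or (ii) $\theta=0$ and, for every split and $t=1,2$, the $\min(d,N_t)$ largest eigenvalues of $B_t$ are at least $\kappa$.

**Remark 1.** Assumptions A and B(i) place no condition on $p$ or on the data. They allow ties, clusters, sparse vectors, outliers, and the boundary $p/N_t\to1$ excluded in [17]. If $d=N$, then $L$ is constant.

**Theorem 2.1.** *Under Assumptions A and B, if $\sigma>0$, then*
$$
\sup_x\Big|\mathbb P\Big(\frac{L-\mathbb EL}{\sigma}\le x\Big)-\Phi(x)\Big|\le\frac C\sigma ,
$$
*where $C$ depends only on $\kappa$.*

Other linear spectral statistics cost at most a logarithmic factor.

**Theorem 2.2.** *Let Assumption A hold, and let $f$ be real on $[0,1]$ and analytic in a neighbourhood of it. For any data with $\sigma_f^2=\operatorname{Var}\operatorname{tr}f(B_1)>0$, the standardized law of $\operatorname{tr}f(B_1)$ is within $C\sqrt{\log N}/\sigma_f$ of $\Phi$ in Kolmogorov distance, where $C=C(\kappa,f)$. For a polynomial $f$, the factor $\sqrt{\log N}$ can be omitted.*

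To describe the case of bounded $\sigma$, write the Hoeffding decomposition [3, 11] as
$$
L-\mathbb EL=b'\varepsilon+\tfrac12\varepsilon'Q\varepsilon+L_{\ge3}.
$$
Here $b'\mathbf 1=0$, the matrix $Q$ is symmetric with zero diagonal and $Q\mathbf 1=0$, and $L_{\ge3}$ is orthogonal to all quadratic polynomials in $\xi$. Put $s^2=\operatorname{Var}L_{\ge3}$ and
$$
T=b'w+\tfrac12w'Qw+sZ,
$$
where $w\sim N(0,I_N)$ and $Z\sim N(0,1)$ are independent. The *influence* of observation $i$ is
$$
I_i=\frac1N\sum_{j\ne i}\mathbb E\big[L((ij)\xi)-L(\xi)\big]^2 ,
$$
where $(ij)$ exchanges the labels of $i$ and $j$. The proofs show that $I_i\le C$ and $4\sigma^2\le\sum_iI_i\le C(1+\sigma^2)$.

**Theorem 2.3.** *Consider data sets with $N\to\infty$ that satisfy Assumptions A and B. Put $\nu^2=1+\sigma^2$ and suppose that*
$$
\max_iI_i/\nu^2\to0, \tag{1}
$$
*which is automatic if $\sigma\to\infty$. Then the Lévy distance between the laws of $(L-\mathbb EL)/\nu$ and $T/\nu$ tends to zero. If also $\liminf\sigma>0$, then*
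$$
\sup_x|\mathbb P(L-\mathbb EL\le x)-\Pr(T\le x)|\to0,
$$
*and $(L-\mathbb EL)/\sigma$ converges to $N(0,1)$ if and only if $\|Q\|/\sigma\to0$.*

Condition (1) can fail only because of a few observations.

**Corollary 2.4.** *Let Assumptions A and B hold and let $\sigma$ be bounded. Let $J$ consist of the $n_N$ most influential observations, where $n_N\to\infty$ and $n_N=o(N)$. Given the labels in $J$, define $b,Q,s,T$ from the conditional law of $L$. Then the Lévy distance between the centred conditional law of $L$ and the law of $T$ tends to zero in probability.*

**Remark 2.** Under Assumptions A and B(i), every sequence of data sets has a subsequence to which either Theorem 2.1 with $\sigma\to\infty$ or Corollary 2.4 applies.

Let $z_\alpha$ be the upper $\alpha$ quantile of $\Phi$. Under Assumptions A and B(i), Theorem 2.1 justifies the rejection region
$$
\{L<\mathbb EL-z_\alpha\sigma\}
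$$
when $\sigma$ is large. For every exchangeable law of the pooled sample, its size differs from $\alpha$ by at most the expectation of $\min(1,C/\sigma)$. When $\sigma$ is of order one and (1) holds, the lower $\alpha$ quantile of $T$ should replace $-z_\alpha\sigma$.

The last result verifies Assumption B(ii) and condition (1) for random data with dependent coordinates. The laws may depend on $N$, and $K$ is a constant.

**Proposition 2.5.** *Let Assumption A hold and let $p<N$.*

*(a) Suppose the $x_i$ are i.i.d. and, in some affine coordinates, have density at most $K^p$, one-dimensional marginal densities at most $K$ in every direction, and $\|\sum_ix_ix_i'\|\le KN$ with probability tending to one. If $|p+1-N_t|\ge\kappa N$ for $t=1,2$, then the eigenvalue bound in Assumption B(ii) holds with probability tending to one, with a constant depending on $\kappa$ and $K$.*

*(b) Let $N_1=N_2$ and $\theta\ge\kappa$. Suppose the $y_i$ are independent and, in some linear coordinates, $v'y_i$ has sixth moment at most $K$ for all unit $v$. Suppose also that, with probability tending to one, $\sum_{k\ne i,j}y_ky_k'\succeq(N/K)I$ for all $i,j$. Then $\sigma$ is bounded in probability and $\max_iI_i\to0$ in probability.*

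Part (a) covers, for example, all mixtures of normal laws whose means have bounded norm and whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$.

## 3 Examples

The following examples are analytic rather than simulated. In each of them $N_1=N_2$ and $4$ divides $N$.

**Model I: the rate is optimal.** Fix $\theta\in(0,1)$ and observe each of $N/2$ affinely independent points twice. Then $L$ equals $\frac12\log(\theta(2-\theta))$ times the number of pairs that the split does not separate. This is a lattice variable with a fixed span and $\sigma$ of order $\sqrt N$. By Chebyshev's inequality it has an atom of mass at least a constant times $1/\sigma$.

**Model II: the limit need not be normal.** Fix $\theta\in(0,1)$ and let the $z_i$ be independent standard normal vectors in $\mathbb R^{N/4}$. Put $x_i=(1,z_i',0)'$ for $i\le N/2$ and $x_i=(0,0,z_i')'$ otherwise. Then $\sigma$ is of order one, condition (1) holds, and $\|Q\|$ stays away from zero, all in probability; see Section A.5. By Theorem 2.3 the permutation law is not asymptotically normal.

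**Model III: Assumption B cannot be dropped.** Let $\theta=0$ and $N=4p$. For generic $z_i\in\mathbb R^p$, put $x_i=z_i$ for $i\le2p$ and $x_i=\delta z_i$ otherwise. Let $k=\sum_{i\le2p}\xi_i$. A maximal minor of $Y$ that uses $j\ge1$ rows of the second kind has exact order $\delta^{j-1}$ as $\delta\to0$. By the Cauchy–Binet formula, $\det B_1$ has order $\delta^{2(p-k)_+}$ and $\det B_2$ has order $\delta^{2(k-p)_+}$. Hence $L/\log\delta\to|k-p|$.

Now let $\delta=\delta_N$ decrease fast enough. Since $k$ is hypergeometric, $\sigma\to\infty$ and the standardized law of $-L$ tends to a standardized half-normal law. This happens although $p/N_t=1/2$.

## 4 Conclusions and discussions

For comparable groups and fixed positive shrinkage, the shape of the permutation law of the LRT can be described without a population model. Large variance implies normality. With bounded variance, departures from normality come from a few influential labels or from the large eigenvalues of $Q$.

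We do not give closed forms for $\mathbb EL$ and $\sigma$, which can be estimated from random splits. Nor do we prove a general positive lower bound for $\sigma$. The null law studied here is that of exchangeable labels, so it does not cover populations that agree only in their first two moments. Power under alternatives, and the removal of the logarithm in Theorem 2.2, also remain open.

## Appendix A: Proofs of the main results

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$, and on $f$ or $K$ where these appear. We may take $N$ large, since otherwise $\sigma$ and $\sigma_f$ are bounded and Theorems 2.1 and 2.2 are trivial.

For a transposition $\tau=(ij)$ and a function $\varphi$ of the split, put
$$
\nabla_\tau\varphi(\xi)=\varphi(\tau\xi)-\varphi(\xi),\qquad\chi_\tau=\xi_i-\xi_j,\qquad\Delta_\tau=e_i-e_j .
$$
Define a vector and two matrices indexed by transpositions:
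$$
D\varphi=\Big(\frac{\nabla_\tau\varphi}{\sqrt{2N}}\Big)_\tau,\qquad D^2\varphi=\Big(\frac{\nabla_\rho\nabla_\tau\varphi}{2N}\Big)_{\rho,\tau},\qquad\chi=\operatorname{diag}(\chi_\tau).
$$
Let $\mathcal L=N^{-1}\sum_\tau\nabla_\tau$, $P_t=e^{t\mathcal L}$ and $\mathcal E(\varphi)=\mathbb E|D\varphi|^2=-\mathbb E\varphi\mathcal L\varphi$. Since $\mathcal L$ commutes with permutations, $\mathbb E(\mathcal L\varphi)^2=\mathbb E\|D^2\varphi\|_F^2$.

We use two known results.

- The Hoeffding subspace of degree $k$ is an eigenspace of $-\mathcal L$ with eigenvalue $k(N+1-k)/N$; see [11]. This gives the Poincaré inequality $\operatorname{Var}\varphi\le\mathcal E(\varphi)$. It also gives $\mathcal E(\varphi)\le n\operatorname{Var}\varphi$ for polynomials of degree $n$.
- Under Assumption A, $\operatorname{Ent}(\varphi^2):=\mathbb E\varphi^2\log(\varphi^2/\mathbb E\varphi^2)\lesssim\mathcal E(\varphi)$. This is the logarithmic Sobolev inequality of Lee and Yau [16].

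A direct moment calculation gives
$$
\sigma^2=(1+O(1/N))\big(|b|^2+\tfrac12\|Q\|_F^2\big)+s^2 . \tag{2}
$$

Let $D_0^2\varphi$ be $D^2\varphi$ with the entries for overlapping $\rho,\tau$ set to zero. Any rearrangement of three binary labels is achieved by at most one transposition. Thus $|\nabla_\rho\nabla_\tau\varphi|\lesssim|\nabla_{ij}\varphi|+|\nabla_{ik}\varphi|+|\nabla_{jk}\varphi|$ if $\rho,\tau\subset\{i,j,k\}$. Each transposition overlaps fewer than $2N$ others, so
$$
\|D^2\varphi-D_0^2\varphi\|\lesssim\max_\tau|\nabla_\tau\varphi|,\qquad\|D^2\varphi-D_0^2\varphi\|_F\lesssim|D\varphi| . \tag{3}
$$

For a symmetric matrix $A$, let $\mathcal K(A)$ have entries $\Delta_\rho'A\Delta_\tau/(2N)$ for disjoint $\rho,\tau$, and zero otherwise. Since $\sum_\tau\Delta_\tau\Delta_\tau'=N\Pi$,
$$
\|\mathcal K(A)\|=\tfrac12\|\Pi A\Pi\|+O(\max|A_{ij}|),\qquad D_0^2(\tfrac12\varepsilon'A\varepsilon)=\frac{\chi\mathcal K(A)\chi}{c_1c_2}. \tag{4}
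$$
For disjoint $\rho,\tau$ we have $\mathbb E\chi_\rho\chi_\tau\nabla_\rho\nabla_\tau L=4\mathbb E\chi_\rho\chi_\tau L$, to which $L_{\ge3}$ does not contribute. With $q_0=\mathbb P(\chi_\rho\chi_\tau\ne0)\asymp1$, it follows that
$$
\mathbb E[\chi(D_0^2L)\chi]=\frac{q_0}{c_1c_2}\mathcal K(Q). \tag{5}
$$

### A.1 Lemmas

Part (a) of the first lemma is the argument of [10].

**Lemma 1.** *For a finite family $(\varphi_a)$, put $S_0=\sum_a\mathbb E\varphi_a^2$ and $S_1=\sum_a\mathcal E(\varphi_a)$.*

*(a) If $S_1\lesssim S_0$, then $S_0\lesssim\sum_a(\mathbb E|\varphi_a|)^2$.*

*(b) If $S_0+S_1=O(1)$, then $\sum_a\varphi_a^2$ is uniformly integrable. If also $\max_a\mathbb E\varphi_a^2\to0$, then $\max_a|\varphi_a|\to0$ in probability.*

*Proof.* Jensen's inequality gives $\operatorname{Ent}(\varphi^2)\ge\mathbb E\varphi^2\cdot\log\{\mathbb E\varphi^2/(\mathbb E|\varphi|)^2\}$. By the log-sum and logarithmic Sobolev inequalities,
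$$
S_0\log\frac{S_0}{\sum_a(\mathbb E|\varphi_a|)^2}\le\sum_a\operatorname{Ent}(\varphi_a^2)\lesssim S_1 ,
$$
which proves (a). Uniform integrability follows from the logarithmic Sobolev inequality for $(\sum_a\varphi_a^2)^{1/2}$. If $\eta=\max_a\mathbb E\varphi_a^2<\delta^2$, then
$$
\delta^2\log(\delta^2/\eta)\,\mathbb P(|\varphi_a|>\delta)\le\operatorname{Ent}(\varphi_a^2)+\mathbb E\varphi_a^2 .
$$
Summing over $a$ completes (b). ∎

**Lemma 2.** *(a) Suppose that, for all $\xi$ and $\tau$,*
$$
|\nabla_\tau\varphi|\lesssim1,\qquad\frac1N\sum_{\rho\cap\tau=\emptyset}|\nabla_\rho\nabla_\tau\varphi|\lesssim1 . \tag{6}
$$
*Then the standardized law of $\varphi$ is within $O(\sqrt{\mathcal E(\varphi)}/\operatorname{Var}\varphi)$ of $\Phi$ in Kolmogorov distance. Moreover, $\|D^2\varphi\|\lesssim1$ and $\operatorname{Var}|D\varphi|^2\lesssim\mathcal E(\varphi)$.*

*(b) Suppose instead that $\mathbb E|D\varphi|^4=O(1)$, $\mathbb E\max_\tau|\nabla_\tau\varphi|^4\to0$ and $\mathbb E\|D_0^2\varphi\|^4\to0$. Then, for every real $u$,*
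$$
\mathbb Ee^{\mathrm iu(\varphi-\mathbb E\varphi)}-e^{-u^2\operatorname{Var}\varphi/2}\to0 .
$$

*Proof.* Assume $\mathbb E\varphi=0$ and put $\hat\varphi=\int_0^\infty P_t\varphi\,dt$. Then $\mathcal E(\hat\varphi)\le\mathcal E(\varphi)$, and for every $\psi$,
$$
\mathbb E\varphi\psi=\mathbb E\langle D\hat\varphi,D\psi\rangle . \tag{7}
$$
For vector functions $\alpha,\beta$ we have $\nabla_\rho\langle\alpha,\beta\rangle=\langle\nabla_\rho\alpha,\beta\circ\rho\rangle+\langle\alpha,\nabla_\rho\beta\rangle$. The Poincaré inequality and the substitution $\xi\mapsto\rho\xi$ give
$$
\operatorname{Var}\langle\alpha,\beta\rangle\le\frac1N\sum_\rho\mathbb E\big[\langle\nabla_\rho\alpha,\beta\rangle^2+\langle\alpha,\nabla_\rho\beta\rangle^2\big]. \tag{8}
$$

(a) Let $\tau=(ij)$ and suppose $\psi\circ\tau=-\psi$. Checking the cases $\xi_i=\xi_j$ and $\xi_i\ne\xi_j$ shows that $(\nabla_{ik}+\nabla_{jk})\psi=-\psi$ for $k\ne i,j$. Also $\nabla_\tau\psi=-2\psi$. Hence $\mathcal L\psi=(\mathcal L^\tau-1)\psi$, where $\mathcal L^\tau=N^{-1}\sum_{\rho\cap\tau=\emptyset}\nabla_\rho$. Therefore
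$$
\nabla_\tau P_t\varphi=e^{-t}e^{t\mathcal L^\tau}\nabla_\tau\varphi .
$$
The Markov operator $e^{t\mathcal L^\tau}$ commutes with $\nabla_\rho$ for $\rho$ disjoint from $\tau$, so $\hat\varphi$ also satisfies (6). Thus $D^2\varphi$ and $D^2\hat\varphi$ have bounded absolute row and column sums.

Let $\alpha$ be the vector of absolute values of the entries of $D\hat\varphi$, and put
$$
V_1=\langle D\hat\varphi,D\varphi\rangle,\qquad V_2=\langle\alpha,D\varphi\rangle .
$$
By (8) and the Schur test, $V_1$, $V_2$ and $|D\varphi|^2$ have variances $O(\mathcal E(\varphi))$. By (7), $\mathbb EV_1=v:=\operatorname{Var}\varphi$. By antisymmetry, $\mathbb EV_2=0$.

Let $W=\varphi/\sqrt v$, and let $g$ be the bounded solution of Stein's equation $g'(y)-yg(y)=1_{\{y\le x\}}-\Phi(x)$. Then $|g'|\le1$, and $yg(y)$ is nondecreasing and bounded by one [8, Lemma 2.3]. So $g'$ is the difference of two nondecreasing functions $h$ with $|h|\le1$. For each of them,
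$$
0\le\int_0^{\nabla_\tau W}\{h(W+y)-h(W)\}\,dy\le\nabla_\tau W\,\nabla_\tau h(W),
$$
and antisymmetry gives
$$
\mathbb E\big[|\nabla_\tau\hat\varphi|\,\nabla_\tau W\,\nabla_\tau h(W)\big]=-2\mathbb E\big[|\nabla_\tau\hat\varphi|\,\nabla_\tau W\,h(W)\big].
$$
Applying (7) with $\psi=g(W)$, we obtain
$$
|\mathbb Eg'(W)-\mathbb EWg(W)|\le\frac{\mathbb E|V_1-v|+4\mathbb E|V_2|}{v}\lesssim\frac{\sqrt{\mathcal E(\varphi)}}{v}.
$$

(b) By (3), $\mathbb E\|D^2\varphi\|^4\to0$. The function $P_t\varphi$ is an average of permuted copies of $\varphi$, so applying $P_t$ increases neither $\mathbb E|D\varphi|^4$ nor $\mathbb E\|D^2\varphi\|^4$. By (8), $\operatorname{Var}\langle DP_t\varphi,D\varphi\rangle\to0$. Also $\mathbb E|\langle DP_t\varphi,D\varphi\rangle|\le e^{-t}\mathcal E(\varphi)$. Dominated convergence in $t$ gives $\mathbb E|V_1-v|\to0$.

By (7) and Taylor's formula,
$$
\mathbb E\varphi e^{\mathrm iu\varphi}=\mathrm iu\,\mathbb EV_1e^{\mathrm iu\varphi}+O\big(u^2\,\mathbb E\max_\tau|\nabla_\tau\varphi|\,|D\varphi|\,|D\hat\varphi|\big)=\mathrm iuv\,\mathbb Ee^{\mathrm iu\varphi}+o(1),
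$$
locally uniformly in $u$. Integrating this differential equation proves (b). ∎

We next extend $L$ beyond splits. Under Assumption B, up to an additive constant,
$$
L(\xi)=\sum_{t=1}^2a_t\log\det M_t(\xi),\qquad M_t(\xi)=C_t\pm\sum_i\xi_iu_{ti}u_{ti}' . \tag{9}
$$
Here $a_t\asymp1$, each $M_t$ has one fixed sign, and $\sum_iu_{ti}u_{ti}'\preceq I$. Moreover, $M_t(\xi)\succeq\kappa_0I$ for all $\xi\in\{0,1\}^N$ with $|\sum_i\xi_i-N_1|\le6$, where $\kappa_0=\kappa_0(\kappa)>0$.

In case (i), take $M_t=B_t+c_t\theta(1-\theta)^{-1}I$. In case (ii) with $d\le N_t$, take $M_t=B_t$. If $d>N_t$, complete $U$ to an orthogonal matrix $(U,V)$, let $S$ be group $t$, and take $M_t=I-V_S'V_S=V_{S^c}'V_{S^c}$. Apart from eigenvalues equal to one, this matrix has the spectrum of $I-V_SV_S'=U_SU_S'$, as required.

In case (ii), $M_t$ is therefore a sum of terms $u_{ti}u_{ti}'$ over one group, and enlarging that group preserves its lower bound. If the group lacks up to six members, fix a unit vector $v$ and add the outside indices with the smallest $(v'u_{ti})^2$. They contribute at most $6/(\kappa N)$, so $v'M_tv\ge\kappa-6/(\kappa N)$.

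The proofs of Theorems 2.1 and 2.3 use only (9) and Assumption A.

Let $\partial_i\varphi=\varphi|_{\xi_i=1}-\varphi|_{\xi_i=0}$ and $G^t_{ij}=u_{ti}'M_t^{-1}u_{tj}$. Define matrices $H$ and $m$ with zero diagonals by
$$
H_{ij}=\partial_i\partial_jL,\qquad m_{ij}=(G^1_{ij})^2+(G^2_{ij})^2\qquad(i\ne j),
$$
and put $m_*=\max m_{ij}$ and $X=\mathbb E\|m\|_F^2$.

**Lemma 3.** *The following hold at every split.*

*(a) The row sums of $m$ are $O(1)$, $|\partial_iL|\lesssim1$, and $-H_{ij}\asymp m_{ij}$.*

*(b) For distinct $i,j,k,l$, we have $|\nabla_{ij}\nabla_{kl}L|\lesssim m_{ik}+m_{il}+m_{jk}+m_{jl}$. If $\xi_i\ne\xi_j$ and $\xi_k\ne\xi_l$, then*
$$
C^{-1}m_{ik}-Cr\le-(\xi_i-\xi_j)(\xi_k-\xi_l)\nabla_{ij}\nabla_{kl}L\le Cm_{ik}+Cr,
$$
*where $r=m_{ij}+m_{il}+m_{jk}+m_{kl}+m_{jl}$.*

*(c) $\sum_{i,j}|Dm_{ij}|^2\lesssim\|m\|_F^2$, and $\Gamma:=(2N)^{-1}\sum_\rho(\nabla_\rho H)^2$ satisfies $\|\Gamma\|\lesssim m_*$.*

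*(d) $\|D_0^2L-\chi\mathcal K(H)\chi\|_F^2\lesssim\|m\|_F^2/N$.*

*Proof.* We drop the index $t$ when treating one determinant. Since $\|G\|\le1/\kappa_0$, the row sums of $m$ are bounded.

Flipping $\xi_k$ adds $\epsilon_ku_ku_k'$ to $M$, with $\epsilon_k=\pm1$, and multiplies $\det M$ by $1+\epsilon_kG_{kk}$. This ratio is positive and bounded. So is its reciprocal $\omega_k$, as flipping back shows. By the Sherman–Morrison formula, the flip acts as
$$
G_{ij}\longmapsto G_{ij}-\epsilon_k\omega_kG_{ik}G_{kj}. \tag{10}
$$
In particular, flipping $\xi_i$ multiplies $G_{ij}$ by $\omega_i\asymp1$. Any flip increases $m_*$ and $\|m\|_F$ by at most a constant factor.

Put $p_{ij}=\epsilon_i\epsilon_j\omega_i\omega_jG_{ij}^2$. Flipping both $\xi_i$ and $\xi_j$ multiplies $\det M$ by $(1-p_{ij})/(\omega_i\omega_j)$, so $1-p_{ij}\asymp1$. At $\xi_i=\xi_j=0$ we have $\epsilon_i\epsilon_j=1$, and hence
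$$
-\partial_i\partial_j\log\det M=-\log(1-p_{ij})\asymp G_{ij}^2 .
$$
The sign is the same for both determinants. This proves (a).

Let $\xi^\circ$ be $\xi$ with the coordinates $i,j,k,l$ set to zero. Then
$$
\nabla_{ij}\nabla_{kl}L=(\xi_i-\xi_j)(\xi_k-\xi_l)\,(H_{ik}-H_{il}-H_{jk}+H_{jl})(\xi^\circ). \tag{11}
$$
By (10), a flip of one of these four coordinates increases each of $m_{ik}+m_{il}+m_{jk}+m_{jl}$ and $r$ by at most a constant factor. It either multiplies $G_{ik}$ by a factor $\asymp1$ or changes it by $O(\sqrt r)$. With (a), this proves (b).

For distinct $i,j,k$, the determinant ratio for three flips is
$$
\frac{1-p_{ij}-p_{ik}-p_{jk}+2\epsilon_i\epsilon_j\epsilon_k\omega_i\omega_j\omega_kG_{ij}G_{jk}G_{ki}}{\omega_i\omega_j\omega_k}.
$$
Divide its numerator by $(1-p_{ij})(1-p_{ik})(1-p_{jk})$ and take logarithms. All these factors are $\asymp1$, so
$$
\partial_i\partial_j\partial_k\log\det M=\pm2\omega_i\omega_j\omega_kG_{ij}G_{jk}G_{ki}+O(m_{ik}m_{jk}+m_{ik}m_{ij}+m_{ij}m_{jk}), \tag{12}
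$$
with the sign from (9). Also $\partial_kH_{ij}=0$ for $k\in\{i,j\}$. Equations (10) and (12) give
$$
\sum_k\big(\|\partial_km\|_F^2+\|\partial_kH\|_F^2\big)\lesssim\|m\|_F^2+\operatorname{tr}m^3+\sum_k\Big(\sum_im_{ik}^2\Big)^2\lesssim\|m\|_F^2 . \tag{13}
$$

Let $G^\circ$ be the off-diagonal part of $G$, and let $E_k=\operatorname{diag}(\omega_iG^\circ_{ik})_i$. As a matrix in $(i,j)$, the main term of (12) is $\pm2\omega_kE_kG^\circ E_k$. For any vector $v$,
$$
\sum_k|E_kG^\circ E_kv|^2\lesssim m_*\sum_k|E_kv|^2\lesssim m_*|v|^2 .
$$
Put $\bar v=(|v_i|)_i$. The three error terms contribute at most a constant times
$$
\sum_{i,k}m_{ik}^2\big\{(m\bar v)_k^2+(m\bar v)_i^2+v_i^2\big\}\lesssim m_*|v|^2 .
$$
Therefore
$$
\Big\|\sum_k(\partial_kH)^2\Big\|\lesssim m_* . \tag{14}
$$

Both (13) and (14) also hold at $\xi^k$, the vector $\xi$ with coordinate $k$ flipped. A nontrivial exchange consists of two flips, so $\nabla_{kl}\varphi(\xi)=\pm\partial_k\varphi(\xi)\pm\partial_l\varphi(\xi^k)$. Summing squares first over $l$ and then over $k$ proves (c).

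Finally,
$$
H_{ik}(\xi^\circ)-H_{ik}(\xi)=-\xi_j\partial_jH_{ik}(\xi)-\xi_l\partial_lH_{ik}(\xi|_{\xi_j=0}).
$$
By (13), the sum of the squares over distinct $i,j,k,l$ is $O(N\|m\|_F^2)$. With (11), this proves (d). ∎

The next lemma contains the variance bound on which the paper rests.

**Lemma 4.** *(a) $\mathbb Em_{ik}\lesssim|Q_{ik}|+1/N$ and $|Q_{ik}|\lesssim\mathbb Em_{ik}+1/N$. In particular, $\|Q\|\lesssim1$.*

*(b) $X+\mathcal E(L)+\mathbb E\|D^2L\|_F^2\lesssim1+\sigma^2$.*

*(c) $\sum_kQ_{ik}^2\lesssim I_i+\sigma^2/N$. If $b=0$, then $I_i\lesssim\sum_k\mathbb Em_{ik}^2+X/N$.*

*Proof.* Fix $i\ne k$, and average $-(\xi_i-\xi_j)(\xi_k-\xi_l)\nabla_{ij}\nabla_{kl}L$ over distinct $j,l\notin\{i,k\}$. A proportion $\asymp1$ of these pairs has $\xi_j\ne\xi_i$ and $\xi_l\ne\xi_k$, and the others contribute zero. The average of $r$ is $O(1/N)$. By Lemma 3(b), the result lies between $C^{-1}m_{ik}-C/N$ and $Cm_{ik}+C/N$. By (5) and $Q\mathbf 1=0$, its expectation is
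$$
-\frac{q_0}{c_1c_2}\,\frac{N-1}{N-3}\,Q_{ik}.
$$
This proves (a).

Lemma 3(c) gives $\sum_{i,k}\mathcal E(m_{ik})\lesssim X$. By Lemma 1(a), part (a) and (2),
$$
X\lesssim\sum_{i,k}(\mathbb Em_{ik})^2\lesssim\|Q\|_F^2+1\lesssim\sigma^2+1 .
$$
By (3) and Lemma 3(b), $\mathbb E(\mathcal LL)^2=\mathbb E\|D^2L\|_F^2\lesssim X+\mathcal E(L)$. The Cauchy–Schwarz inequality then gives $\mathcal E(L)\lesssim\sigma\sqrt{X+\mathcal E(L)}$. Hence $\mathcal E(L)\lesssim\sigma^2+X$, which proves (b).

Hoeffding projections commute with $\nabla_{ij}$, and
$$
\nabla_{ij}(\tfrac12\varepsilon'Q\varepsilon)=(\varepsilon_j-\varepsilon_i)\sum_{k\ne i,j}(Q_{ik}-Q_{jk})\varepsilon_k .
$$
The coefficients sum to zero, so $\sum_{k\ne i,j}(Q_{ik}-Q_{jk})^2\lesssim\mathbb E(\nabla_{ij}L)^2$. Averaging over $j$ and using (2) gives the first claim of (c).

If $b=0$, then $\nabla_{ij}L$ has mean zero given $(\xi_i,\xi_j)$. The Poincaré inequality on the other $N-2$ labels and Lemma 3(b) give $\mathbb E(\nabla_{ij}L)^2\lesssim\sum_k\mathbb E(m_{ik}^2+m_{jk}^2)$. Averaging over $j$ gives the second claim. ∎

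### A.2 Proofs of Theorems 2.1 and 2.2

By Lemma 3(a) and (b), $L$ satisfies (6). Lemmas 2(a) and 4(b) bound the Kolmogorov distance by $C\sqrt{1+\sigma^2}/\sigma^2$. This proves Theorem 2.1 for $\sigma\ge1$, and the case $\sigma<1$ is trivial. The bounds on influences stated in Section 2 follow from (6) and $\sum_iI_i=4\mathcal E(L)$.

For Theorem 2.2, put $\varphi=\operatorname{tr}f(B_1)$ and $E_\tau=\nabla_\tau B_1$. The matrix $E_\tau$ has trace norm at most two, so $|\nabla_\tau\varphi|\lesssim1$. For disjoint $\rho,\tau$ and $x,y\in[0,1]$, the matrix $B_1+xE_\tau+yE_\rho$ has its spectrum in $[0,1]$. Let $R_{xy}(z)$ be its resolvent. Integration over a fixed contour around $[0,1]$ gives
$$
\nabla_\rho\nabla_\tau\varphi=\int_0^1\!\!\int_0^1\frac1{2\pi\mathrm i}\oint f'(z)\operatorname{tr}(R_{xy}E_\tau R_{xy}E_\rho)\,dz\,dx\,dy .
$$
The trace is a signed sum of terms $(u_i'R_{xy}u_k)^2$ with $i\in\tau$ and $k\in\rho$. The resolvent identity, applied once in $x$ and once in $y$, bounds each of them by a constant times $\sum_{i\in\tau,k\in\rho}|u_i'R_{00}u_k|^2$. Since $\sum_k|u_i'R_{00}u_k|^2\lesssim1$, condition (6) holds.

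If $f$ is a polynomial of degree $n$, then $\mathcal E(\varphi)\le n\sigma_f^2$. In general, analyticity gives a polynomial $f_n$ of degree $n\lesssim\log N$ within $N^{-2}$ of $f$ on $[0,1]$. Then $|\varphi-\operatorname{tr}f_n(B_1)|\le1/N$, so $\mathcal E(\varphi)\lesssim(1+\sigma_f^2)\log N$. Lemma 2(a) completes the proof. ∎

### A.3 Proof of Theorem 2.3

It suffices to argue along subsequences. If $\sigma\to\infty$, then $(L-\mathbb EL)/\sigma$ is asymptotically standard normal by Theorem 2.1. The same holds for $T/\sigma$, by (2) and $\|Q\|\lesssim1$. We may therefore assume that $\sigma\to\sigma_\infty<\infty$ and $\max_iI_i\to0$.

*Step 1: all local changes are small.* By Lemma 4(c),
$$
\varrho:=\max_i\Big(\sum_kQ_{ik}^2\Big)^{1/2}\to0 .
$$
Hence $\max\mathbb Em_{ik}\to0$ by Lemma 4(a). By Lemmas 3(c), 4(b) and 1(b), $m_*\to0$ in probability and $\|m\|_F^2$ is uniformly integrable.

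Put $\psi_i=\{N^{-1}\sum_j(\nabla_{ij}L)^2\}^{1/2}$. Then $\mathbb E\psi_i^2=I_i$ and
$$
\sum_i\{\mathbb E\psi_i^2+\mathcal E(\psi_i)\}\le4\mathcal E(L)+4\mathbb E\|D^2L\|_F^2=O(1). \tag{15}
$$
By Lemma 1(b), $\max_i\psi_i\to0$ in probability.

If $\xi_i=1$ and $\xi_j=0$, then $\nabla_{ij}L=\partial_jL-\partial_iL-H_{ij}$. So whenever $\xi_k=1$ and $\xi_l=0$,
$$
\nabla_{ij}L=\nabla_{il}L+\nabla_{kj}L-\nabla_{kl}L+O(m_*).
$$
Averaging over $k,l$ gives $\max_\tau|\nabla_\tau L|\lesssim\max_i\psi_i+m_*$. The left side is bounded, so it tends to zero in $L^4$. Also $\mathbb E|DL|^4=O(1)$ by Lemma 2(a).

*Step 2: the second differences are asymptotically deterministic.* We pass from the scalar Poincaré inequality to a matrix bound, in the spirit of [13]. Put $\widetilde H=H-\mathbb EH$. The Poincaré inequality for the vectors $\widetilde Hv$ gives $\mathbb E\widetilde H^2\preceq\mathbb E\Gamma$. Applied to the entries of $\widetilde H^2$, with the product rule used in (8), it gives
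$$
\mathbb E\|\widetilde H^2-\mathbb E\widetilde H^2\|_F^2\le4\mathbb E\operatorname{tr}(\widetilde H^2\Gamma).
$$
By Lemma 3(c),
$$
\mathbb E\operatorname{tr}\widetilde H^4\lesssim\mathbb Em_*\cdot\mathbb E\|\widetilde H\|_F^2+\mathbb E\big[m_*\|\widetilde H\|_F^2\big].
$$
Since $\|\widetilde H\|_F^2\lesssim\|m\|_F^2+X$ is uniformly integrable, the right side tends to zero. Lemma 3(d) and (4) now show that $\|D_0^2L-\chi\mathcal K(\mathbb EH)\chi\|\to0$ in probability. This norm is bounded, so it also tends to zero in $L^4$.

Multiply on both sides by $\chi$, take expectations, and compare with (5). This gives $\|\mathcal K(Q-c_1c_2\mathbb EH)\|\to0$. The entries of $Q$ and $\mathbb EH$ tend to zero uniformly, so (4) yields
$$
\|Q-c_1c_2\Pi(\mathbb EH)\Pi\|\to0,\qquad\mathbb E\|D_0^2(L-\tfrac12\varepsilon'Q\varepsilon)\|^4\to0 . \tag{16}
$$

*Step 3: removing the large eigenvalues.* Let $(\lambda_a,v_a)$ be orthonormal eigenpairs of $Q$ on $\mathbf 1^\perp$, ordered by decreasing $|\lambda_a|$, and put $W_a=v_a'\varepsilon$. The $W_a$ are centred and uncorrelated, with variance $N/(N-1)$. The Poincaré inequality for $W_a^2$ gives $\mathbb EW_a^4\lesssim1$. Also $|\lambda_a|\,\|v_a\|_\infty\le\varrho$.

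Pass to a subsequence on which $\lambda_a\to\lambda_a^\infty$ and $b'v_a\to\beta_a$ for every $a$. Choose $n\to\infty$ so slowly that $n\varrho\to0$ and $\sum_{a\le n}(\lambda_a-\lambda_a^\infty)^2\to0$. Put
$$
A=\sum_{a\le n}\lambda_av_av_a',\qquad R=L-\tfrac12\varepsilon'A\varepsilon .
$$
Then $\|Q-A\|\le\|Q\|_F/\sqrt n\to0$. By (4) and (16), $\mathbb E\|D_0^2R\|^4\to0$. Direct expansion gives
$$
\max_\tau|\nabla_\tau(\varepsilon'A\varepsilon)|\lesssim\varrho\sum_{a\le n}(1+|W_a|),\qquad|D(\varepsilon'A\varepsilon)|^2\lesssim\sum_{a\le n}\lambda_a^2(1+W_a^2). \tag{17}
$$

Let $\mathcal A=\{a:\lambda_a^\infty\ne0\}$. For $a\in\mathcal A$ we have $\|v_a\|_\infty\to0$. By Step 1 and (17), Lemma 2(b) applies to every fixed linear combination of $R$ and finitely many $W_a$ with $a\in\mathcal A$. Along a further subsequence, $R-\mathbb ER$ and these $W_a$ therefore have jointly normal limits.

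The second bound in (17) also holds for partial sums, so
$$
\operatorname{Var}\sum_{k<a\le n}\lambda_aW_a^2\lesssim\sum_{a>k}(\lambda_a^\infty)^2+o(1).
$$
Moreover, $(L-\mathbb EL)^2$ is uniformly integrable by Lemma 1(b), and $\operatorname{Cov}(L,W_a)\to\beta_a$. Letting $k\to\infty$, we conclude that $L-\mathbb EL$ converges in law to
$$
\sum_{a\in\mathcal A}\Big\{\beta_aZ_a+\frac{\lambda_a^\infty}{2}(Z_a^2-1)\Big\}+s_\infty Z_0 . \tag{18}
$$
Here the $Z_a$ are independent standard normal variables, and $s_\infty$ makes the total variance $\sigma_\infty^2$.

Since $\operatorname{tr}Q=0$, the variable $T$ has the law of
$$
\sum_a\{(b'v_a)Z_a+\lambda_a(Z_a^2-1)/2\}+sZ .
$$
Its variance tends to $\sigma_\infty^2$ by (2), and the part with $a>n$ is asymptotically normal by Lindeberg's theorem. So $T$ also converges to (18).

If $\sigma_\infty>0$, the law (18) is continuous, which gives convergence in Kolmogorov distance. Its fourth cumulant is $\sum_a\{3(\lambda_a^\infty)^4+12\beta_a^2(\lambda_a^\infty)^2\}$. It is therefore normal exactly when $\lambda_1^\infty=0$. ∎

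### A.4 Proof of Corollary 2.4

The bound (15) uses only that $\sigma$ is bounded. It gives $\max_{i\notin J}I_i=O(1/n_N)$. By Lemma 1(b) and boundedness, $\mathbb E\max_{i\notin J}\psi_i^2\to0$.

Given the labels in $J$, the remaining labels form a uniform split that satisfies Assumption A with $\kappa/2$. The function $L$ still has the form (9), with the fixed terms absorbed into $C_t$. Its conditional influences are at most $2\mathbb E[\max_{i\notin J}\psi_i^2\mid\xi_J]$, which tends to zero in probability. Its conditional variance has mean at most $\sigma^2$, so it is bounded in probability. Theorem 2.3, as proved for (9), gives the claim. ∎

### A.5 Proof of Proposition 2.5 and verification of Model II

(a) Work on the event $\|\sum_ix_ix_i'\|\le KN$, on which $\|Y\|\lesssim\sqrt N$. It suffices to show that the smallest singular value of $Y_S$ is $\gtrsim\sqrt N$ for all $S$ with $|S|=N_t$.

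Suppose first that $p+1\le N_t-\kappa N$, and write a unit vector as $v=(v_0,v_1')'$. If $|v_1|$ is below a small constant, then $|Y_Sv|\ge|v_0|\sqrt{N_t}-|v_1|\sqrt{KN}\gtrsim\sqrt N$. Otherwise $Y_Sv$ has density at most $C^{N_t}$, so it lies in a ball of radius $O(\delta\sqrt N)$ with probability at most $(C\delta)^{N_t}$. A union bound over $S$ and over a $\delta$-net of these $v$ gives failure probability at most
$$
2^N(3/\delta)^{p+1}(C\delta)^{N_t},
$$
which tends to zero for a small fixed $\delta$.

Suppose next that $p+1\ge N_t+\kappa N$. For independent random vectors in $\mathbb R^p$, the maximal densities $\mathsf M$ satisfy $\mathsf M(\sum_iX_i)^{-2/p}\ge e^{-1}\sum_i\mathsf M(X_i)^{-2/p}$ [4]. So $\sum_{i\in S}v_ix_i$ has density at most $(\sqrt eK)^p$ for each unit $v\in\mathbb R^{S}$. The same net argument gives the bound $2^N(3/\delta)^{N_t}(C\delta)^p\to0$.

(b) Since $L(\xi)=L(\mathbf 1-\xi)$, we have $b=0$. Also $G^t_{ij}=y_i'(\sum_k\gamma_ky_ky_k')^{-1}y_j$, with weights $\gamma_k\ge\kappa^2$ that depend only on the labels. By the Sherman–Morrison formula, deleting the terms $k=i,j$ cannot decrease its absolute value. The remaining inverse is independent of $y_i$ and $y_j$, and has norm $O(1/N)$ on the assumed event.

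It follows that $m_{ij}^3$, restricted to that event, has mean $O(N^{-3})$ over data and labels. By Hölder's inequality, $X$ is bounded in probability and
$$
\sum_i\Big(\sum_j\mathbb Em_{ij}^2\Big)^{3/2}\le N^{1/2}\sum_{i,j}\mathbb Em_{ij}^3\to0
$$
in probability. Lemma 4(c) and $4\sigma^2\le\sum_iI_i$ prove (b). ∎

In Model II, a linear change of coordinates turns $y_i$ into $(1,z_i',0,0)'$ or $(0,0,1,z_i')'$. The first net argument above, applied to each half of the data, verifies the eigenvalue hypothesis of (b). Hence $\sigma$ is bounded and (1) holds, in probability.

The matrices $P=UU'$, $G^t$ and $H$ are block diagonal. Since $G^1P=G^1$ and $G^1_{ii}\gtrsim P_{ii}$ for fixed $\theta$,
$$
\sum_{i\ne j}G^1_{ij}P_{ij}=\sum_iG^1_{ii}(1-P_{ii})\gtrsim\sum_iP_{ii}(1-P_{ii})=\sum_{i\ne j}P_{ij}^2 .
$$
The Gaussian leverages $P_{ii}$ are identically distributed and tend to $1/2$ in probability. The Cauchy–Schwarz inequality therefore gives $\sum_{i,j}m_{ij}\gtrsim N$ for all splits, with probability tending to one.

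Let $v$ equal $N^{-1/2}$ on the first half of the data and $-N^{-1/2}$ on the second. Then $v\perp\mathbf 1$ and $-v'Hv\asymp N^{-1}\sum_{i,j}m_{ij}\gtrsim1$. By (16), $\|Q\|$ stays away from zero, and by (2) so does $\sigma$.
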